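# B-Privacy against Confidential Contracts: Buying a Secret-Ballot Vote in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** B-privacy, introduced by Breckenridge et al., rates a way of publishing weighted-vote tallies by the cost of buying the vote with bribes conditioned on the tally. Their adversary posts offers and waits. We let it first exchange private, unverifiable messages with the voters, and we require it to succeed in every equilibrium in undominated strategies. Ballots stay secret. There are two options, and voters care only about the outcome and money. Their utilities are private and independent, with known continuous distributions of full support and finite mean.

Take a weighted majority with total weight $W$ and largest weight $w_{\max}<W/2$, in which every voter can be pivotal. We determine the B-privacy of every tally algorithm, up to the weight of one voter and arbitrarily small slack in the success probability. It is zero for the noised tally at every noise level. It is also zero for every tally with error below $W/4-w_{\max}/2$, whereas announcing only the winner already gives error $W/4$.

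Even a winner-only tally can be bought with arbitrarily small expected payout. With an odd number $n$ of equal weights and $\mathcal N(1,1)$ utilities, a total escrow of $2+o(1)$ suffices, while posted offers cost $\Omega(n)$.

Noise in the decision does help. With $\mathcal N(1,1)$ utilities, a monotone, neutral rule that passes the unbribed proposal with probability $\eta\le 1/20$ can be bought for $O(\eta n\sqrt{\log n})$ in expectation. For equal weights, we give rules that match this bound up to factors logarithmic in $n$ and $1/\eta$.

## 1 Introduction

A secret ballot is meant to stop vote buying by denying the buyer any proof of delivery. Breckenridge et al. [3] observed that, under weighted voting, the tally can itself supply the proof. They defined *B-privacy*, the budget needed to buy the outcome with bribes conditioned on what is published. To raise it, they proposed announcing the true winner together with a noised tally. In their framework, noise trades transparency for bribery resistance, and publishing only the winner is the safest choice.

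Their adversary never talks to a voter. The adversary of coercion-resistant voting does [9], and confidential smart contracts for bribing members of decentralized autonomous organizations (DAOs) have been prototyped [1]. Talk might seem harmless, since a voter can promise anything and then vote as she likes. The following example shows otherwise.

**Example 1 (Constant escrow).** An odd number $n$ of voters have equal weight. Each loses an independent $\mathcal N(1,1)$ amount if a proposal passes, so about 84% oppose it. Only the winner is published. Posted offers that pass the proposal with probability $0.9$ pay out at least $0.65n$ on average. For large $n$, a confidential contract that **never pays more than 2.01 in total** passes it with probability $1-e^{-\Omega(n)}$ in every equilibrium.

We therefore ask two questions.

- **Q1. Which tally algorithms retain any B-privacy when the adversary can talk to voters in private?**
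- **Q2. What must a voting system give up to make this adversary pay in proportion to the number of voters?**

**The attack.** The contract privately asks voters to vote yes. Usually it asks nearly everyone, so a single ballot hardly matters and only a tiny bonus is paid. Rarely, it *audits* one voter by asking her alone and paying her according to the published result. She cannot tell these cases apart. Since at most one voter is audited, one bribe backs the offers to all of them.

The difficulty is to exclude equilibria in which many voters disobey, making the election close and disobedience worthwhile. We have each voter pledge how often she may be asked. The audit makes a false pledge worse than no pledge, whatever the others pledge. A small bonus for pledging more than others then drives the pledges to their maximum.

**Limitations.** We keep the behavioral model of [3]. Voters are risk-neutral, trust the contract, and neither communicate nor collude. They also respond to arbitrarily small incentives. Our attacks rely on this: the incentives can be exponentially small in $n$, and the chain of reasoning exponentially long. The results say which guarantees are possible in this model. They do not predict the behavior of real electorates.

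### Contributions

Sections 2–4 cover related work and definitions. The first two results below concern weighted majorities in which every voter can be pivotal and none holds half the weight.

- **An attack that needs only the winner (Section 5).** The expected payout can be made arbitrarily small. With the Gaussian utilities of [3] and weights within a constant factor of one another, a constant escrow suffices.
- **A characterization of B-privacy (Section 6).** Call a voter *exposed* if her ballot can affect the published output without affecting the winner. Up to one voter, B-privacy is the winner-only cost when all exposed votes come free. It is therefore zero for the mechanism of [3], and for every tally with error below $W/4-w_{\max}/2$.
- **A nearly optimal defense (Section 7).** Take equal weights, $\mathcal N(1,1)$ utilities and monotone, neutral rules. Up to logarithmic factors, the best achievable expected cost of bribery is $n$ times the tolerated probability of passing the unbribed proposal.

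Deferred proofs are in Appendix A.

## 2 Related Work

**Tally privacy.** The closest work is [3]. It bounds what a noised tally reveals about each voter and computes bribery costs numerically. It also shows that correlating payment conditions across voters gains nothing. Our results are consistent with that theorem, because we correlate signals that voters see *before* voting. Tally-hiding systems [10] can publish the winner alone. We treat the voting system as ideal, so our attacks do not depend on its cryptography.

**Economics of vote buying.** Dal Bó [6] shows that rewarding decisive votes can capture a committee at no cost. He also studies offers contingent on vote shares or on the decision. Buterin's $P+\epsilon$ attack [4] likewise promises payments that are not made in equilibrium. Louis-Sidois and Musolff [11] find the cheapest bribes that pass a proposal in all equilibria when preferences are private. We use the same success criterion. To our knowledge, these works do not consider a private exchange of messages before a secret ballot.

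**Unique implementation.** Excluding bad equilibria in team production is costly with public contracts [18] and cheaper with private ones [8]. Messages and peer reports can reduce the cost further [5, 12, 15].

We borrow two devices. From Abreu and Matsushima [2] we take the division of a decision into many small pieces, with a penalty for the first deviator. Our polling step adapts their random dictator. The criticism of such mechanisms in [7] applies to ours too. From Rahman and Obara [16, 17] we take rare, secret instructions as a way to test obedience. The Abreu–Matsushima designer chooses the outcome, whereas our adversary must obtain it from hidden ballots. Our main technical step is to make pledges about those ballots self-enforcing at almost no cost.

**Privacy and incentives.** Our defense combines differential privacy [13] with a component in which every participant has influence, following Nissim, Smorodinsky and Tennenholtz [14].

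## 3 Voting Framework

There are $n\ge2$ voters with weights $w_i>0$, total weight $W$ and largest weight $w_{\max}$. A ballot profile is $x\in\{0,1\}^n$, where $1$ means yes. Write $S(x)=\sum_i w_ix_i$.

**Definition 1 (Tally algorithm).** A tally algorithm maps $x$ to a random public output $o$, which includes the decision $Y\in\{0,1\}$. It is *correct* if $Y=1$ exactly when $S(x)>W/2$.

The *winner-only* tally outputs the correct $Y$ alone. The *corrected noised tally* of [3] also outputs $S(x)+Z$, for independent noise $Z$.

Let $P(x)=\Pr[Y=1\mid x]$. For $q\in[0,1]^n$, let $P(q)$ be the probability of passing when each voter $j$ independently votes yes with probability $q_j$. Voter $i$'s *pivotality* is
$$\Delta_i(q)=P(1,q_{-i})-P(0,q_{-i}).$$

**Standing assumptions.**

1. $P$ is nondecreasing, and every voter can be pivotal: no $\Delta_i$ is identically zero.
2. Voter $i$'s payoff is her payment minus $U_iY$. The *stakes* $U_i$ are private and independent. Each has finite mean and a commonly known distribution function $F_i$ that is continuous and strictly increasing on $\mathbb R$.

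Both $P$ and $\Delta_i$ are multilinear with values in $[0,1]$, so they are 1-Lipschitz in each coordinate.

A *sincere* voter votes yes exactly when $U_i<0$. Write $q_i^0=F_i(0)$ and $\Delta_i^0=\Delta_i(q^0)>0$. In the *Gaussian model*, $U_i\sim\mathcal N(\mu_i,1)$ with $|\mu_i|\le1$. The experiments of [3] use $\mu_i=\pm1$. We write $\Phi$ for the standard normal distribution function.

## 4 B-Privacy against Contracts: Definition

### 4.1 Bribery game

The adversary publicly commits to a *contract*, which runs as follows.

> **Bribery game with a confidential contract**
>
> 1. Each voter learns her stake and privately sends a message $m_i$.
> 2. The contract draws a secret seed $\omega$. It sends each voter a private signal that depends on $(m,\omega)$.
> 3. Voters cast secret ballots simultaneously, and $o$ is published.
> 4. Voter $i$ receives a bounded payment $g_i(m,\omega,o)\ge0$.

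Messages, seeds and signals range over finite sets. Voters cannot prove anything to the contract and cannot be fined. The *posted offers* of [3] are contracts with no messages or signals.

A *plan* consists of a message and a ballot for each signal. A plan is *dominated* for a given stake if another plan does at least as well against every profile of the others' plans, and strictly better against one. An *equilibrium* is a Bayesian Nash equilibrium in which dominated plans are almost surely not used. This standard restriction excludes, for example, everyone voting no merely because nobody is pivotal. Equilibria always exist (Appendix A.1).

**Lemma 1.** *Suppose that, whenever voter $i$ receives signal $\sigma$, her payment is $cY$ plus a term independent of $o$, for a fixed $c$. Let $U_i\ne c$. Then every undominated plan under which $\sigma$ can occur votes yes on $\sigma$ if and only if $U_i<c$.*

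*Proof.* When $\sigma$ occurs, changing her ballot from no to yes changes her expected payoff by $(c-U_i)\Delta_i(x)$. This never has the opposite sign to $c-U_i$. It is nonzero when the others send messages that allow $\sigma$ and always cast ballots that make her pivotal. ∎

### 4.2 B-privacy definition

A contract *guarantees* $p$ if $\Pr[Y=1]\ge p$ in every equilibrium. We measure its cost in three ways.

| Cost | Definition | Meaning |
|---|---|---|
| Face value | $\sum_i\sup g_i$ | The budget used in [3] |
| Escrow | $\sup\sum_i g_i$ | The funds the contract must hold |
| Mean cost | Supremum over equilibria of $\mathbb E\sum_i g_i$ | The expected payout |

**Definition 2 (B-privacy against contracts).** $B^{\rm face}(p)$, $B^{\rm esc}(p)$ and $B^{\rm mean}(p)$ are the infima of these costs over contracts that guarantee $p$.

Thus $B^{\rm mean}\le B^{\rm esc}\le B^{\rm face}$. Without qualification, B-privacy means $B^{\rm face}$.

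## 5 Attacks That Need Only the Winner

### 5.1 The pledge contract

Choose a stake bound $M>0$, an audit rate $\rho\in(0,1)$ and an asking rate $\lambda\in(0,1]$.

For each voter $i$, choose a set $A_i$ of outputs. When the others vote sincerely, let $\pi_i$ be the probability of $o\in A_i$ if she votes no, and $\pi_i+\alpha_i$ the probability if she votes yes. We require $\alpha_i>0$. In the terminology of [3], $\alpha_i$ is her bribe margin under sincere voting. The choice $A_i=\{Y=1\}$ is always available and gives $\alpha_i=\Delta_i^0$.

Define the box
$$Q=\prod_j\big[\,q_j^0+\lambda(F_j(M)-q_j^0),\ \ q_j^0+\lambda(1-q_j^0)\,\big].$$
Choose $\chi_i>0$ with $\chi_i\ge\max_Q\Delta_i$, and set
$$\beta_i=M\chi_i,\qquad \gamma_i=\frac{3n\beta_i}{\rho},\qquad b_i=\frac{M\Delta_i^0+\gamma_i}{\alpha_i},\qquad K=\Big\lceil \frac{n}{\min_i\chi_i}\Big\rceil .$$

> **Pledge contract**
>
> Each voter sends a pledge $z_i\in\{0,\dots,K\}$. She receives the signal *free* unless stated otherwise. The contract secretly chooses a mode.
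>
> - **Live** (probability $1-\rho$). Draw one $k$ uniformly from $\{1,\dots,K\}$. Each voter with $z_i\ge k$ independently receives *ask* with probability $\lambda$.
> - **Audit** (probability $\rho$). Draw one voter $i$ uniformly. If $z_i\ge1$, she receives *ask* and is paid $b_i$ if $o\in A_i$. If $z_i=0$, she is paid the flat amount $\pi_ib_i+\gamma_i$.
>
> In both modes, every voter $i$ receives the bonus
> $$\beta_i\Big(\frac{z_i}{K}+\frac{|\{j:z_j<z_i\}|}{n}\Big).$$

**Theorem 1 (Pledge contract).** *For any tally algorithm, the pledge contract guarantees $(1-\rho)\min_QP$. Its face value, escrow and mean cost are at most, respectively,*
$$\sum_i(b_i+2\beta_i),\qquad \max_i b_i+2\sum_i\beta_i,\qquad \frac\rho n\sum_i(\pi_i+\alpha_i)b_i+2\sum_i\beta_i .$$

*Proof.* Fix an equilibrium. All statements about stakes hold almost surely.

*Step 1: free voters are sincere.* This is Lemma 1 with $c=0$. In particular, when $i$ is audited, all the others vote sincerely.

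*Step 2: every voter with $z_i\ge1$ votes yes on ask.* Suppose first that $U_i<0$. Voting yes on *ask* weakly raises $\Pr[Y=1]$, which she likes. It also raises her expected payment by $\rho\alpha_ib_i/n>0$.

Now suppose that $U_i>0$ and she votes no on *ask*. By Step 1 she always votes no. Let her pledge $0$ instead and still vote no. Nobody else's signal depends on $z_i$, so the distribution of the ballots is unchanged. Her expected audit payment rises by $\rho\gamma_i/n=3\beta_i$, and her bonus falls by at most $2\beta_i$. This deviation is profitable, a contradiction.

*Step 3: every voter with $U_i\le M$ pledges $K$.* Let $z$ be the least integer such that $\Pr[z_i=z,\ U_i\le M]>0$ for some $i$. Fix such an $i$, and suppose $z<K$. For $0\le k\le K$, put
$$q_j^{(k)}=q_j^0+\lambda\Pr[U_j>0,\ z_j\ge k].$$
By Steps 1 and 2, in live mode with draw $k$ the ballots are independent, with yes probabilities $q^{(k)}$. Minimality of $z$ gives $q^{(z)}\in Q$.

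Let $a=\sum_{j\ne i}\Pr[z_j=z]$. Since $0\le q_j^{(z)}-q_j^{(z+1)}\le\Pr[z_j=z]$, the Lipschitz property gives
$$\Delta_i(q^{(z+1)})\le\chi_i+a.$$

Let voter $i$, with $U_i\le M$, raise her pledge from $z$ to $z+1$ and vote yes on *ask*. There are three effects.

- Her expected bonus rises by $\beta_i/K+\beta_ia/n$. This is at least $M(\chi_i+a)/K$, because $\beta_i/n\ge M/K$.
- In live mode, her ballot can change only if $U_i>0$ and $k=z+1$. This costs her at most $(1-\rho)M(\chi_i+a)/K$.
- Her audit changes only if $z=0$. In that case her payoff in the audit rises by at least $\alpha_ib_i-\gamma_i-M\Delta_i^0=0$.

The total is strictly positive, a contradiction.

*Step 4: success and cost.* By Step 3, $q^{(k)}\in Q$ for all $k$, which gives the guarantee. Each bonus is at most $2\beta_i$, and at most one voter receives an audit payment. Since $\gamma_i\le\alpha_ib_i$, that payment is at most $b_i$, and its expectation in the audit is at most $(\pi_i+\alpha_i)b_i$. ∎

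**Intuition.** The draw $k$ is common to all voters. A voter at the lowest pledge who moves up one level changes her ballot only at that level. Either almost everyone else is asked there too, so she is rarely pivotal, or others stop exactly where she does, so she gains by overtaking them.

### 5.2 Results

**Theorem 2 (Cost of buying a correct tally).** *Suppose $w_{\max}<W/2$. The following hold for every correct tally algorithm, including winner-only, and every $p\in(0,1)$.*

*(a) $B^{\rm mean}(p)=0$.*

*(b) In the Gaussian model, let $r\ge2$ be the least number of voters who together hold at least half the weight. Then*
$$B^{\rm esc}(p)\le 3+3\sqrt{\frac{4n+2\ln\big(6n/(1-p)\big)}{r-1}} .$$
*For fixed $p$, this is $O(1)$ when the weights are within a constant factor of one another.*

*(c) In the Gaussian model with equal weights and odd $n$, fix any $M>2$. Some contract guarantees $1-e^{-\Omega(n)}$ with escrow at most $M+e^{-\Omega(n)}$ and mean cost $e^{-\Omega(n)}$.*

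The escrow in (c) is optimal up to a factor of two, and posted offers cannot approach it.

**Proposition 3.** *Take equal weights, odd $n$, $U_i\sim\mathcal N(1,1)$ and the winner-only tally. Posted offers that guarantee $0.9$ have mean cost at least $0.65n$. Every contract that guarantees $0.9$ has escrow at least $1-o(1)$.*

Both proofs are in Appendix A.2.

> **Key finding.** Against contracts, hiding the tally does not force the adversary to pay for many votes.

## 6 B-Privacy: Characterization

We now turn to face value, the measure used in [3]. Here the choice of tally matters. Up to one voter, it matters only through the following set.

**Definition 3 (Exposure).** For a correct tally algorithm, voter $i$ is *exposed* if there are ballots $y$ of the others such that $(0,y)$ and $(1,y)$ have the same winner but different output distributions. Otherwise she is *shielded*.

Let $L$ be the set of exposed voters and $N$ the set of shielded voters. Put
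$$v^+=\sum_{i\in L}w_i,\qquad v^-=v^+-\max_{i\in L}w_i ,$$
with $v^\pm=0$ if $L$ is empty. Define
$$R(v,p)=\inf\Big\{\sum_{j\in N}c_j\ :\ c_j\ge0,\ \ \Pr\Big[v+\sum_{j\in N}w_j\mathbf 1\{U_j\le c_j\}>\frac W2\Big]\ge p\Big\}.$$
This is the cost of buying the vote by offering each shielded voter $c_j$ if yes wins, when weight $v$ comes free. Its definition involves no equilibrium.

**Theorem 4 (B-privacy of every correct tally).** *Suppose $w_{\max}<W/2$. For every correct tally algorithm and $0<p<p'\le1$,*
$$R(v^+,p)\ \le\ B^{\rm face}(p)\ \le\ R(v^-,p').$$
*Moreover, $B^{\rm face}(p)=0$ for all $p<1$ if and only if $v^->W/2$.*

The proof is in Appendix A.3.

**Intuition.** An exposed voter has a situation in which her ballot leaves a trace but decides nothing. Auditing her there is almost free. The contract recognizes that situation by polling the other voters. It makes the poll truthful by letting each answer slightly steer the outcome. The situation may be rare and the trace faint, but the contract compensates by shrinking the bonus and increasing $K$.

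**Corollary 5.** *Suppose $w_{\max}<W/2$ and the tally algorithm is correct. Then $B^{\rm face}(p)=0$ for all $p<1$ in each of these cases.*

*(a) It is the corrected noised tally, with any noise distribution.*

*(b) Some estimate $\hat S(o)$ satisfies $\Pr[|\hat S-S(x)|\le\tau]>1/2$ for every $x$, where $\tau<W/4-w_{\max}/2$.*

*(c) The weights are equal, and the output distribution depends only on $S(x)$ but is not determined by the winner.*

*Proof.* We show that $v^->W/2$ in each case. If all voters are exposed, then $v^-=W-w_{\max}>W/2$.

(a) When all others vote no, voter $i$ is not pivotal, and $Z$ and $Z+w_i$ have different distributions. So all voters are exposed.

(b) Suppose $v^-\le W/2$. Then the shielded voters hold weight at least $W/2-w_{\max}$. Start from all no. Switch shielded voters to yes one at a time, for as long as the yes weight stays at most $W/2$. No switch changes the output distribution, and we stop at a yes weight $s\ge W/2-w_{\max}$. With positive probability, $\hat S$ is then within $\tau$ of both $0$ and $s$. Hence $2\tau\ge W/2-w_{\max}$, a contradiction.

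(c) Two consecutive counts with the same winner have different output distributions. This exposes all voters. ∎

The threshold in (b) is nearly the best possible, since the winner alone estimates $S$ within $W/4$. At the 10% perturbation used in [3], part (b) covers every correct tally algorithm whenever $w_{\max}<0.3W$.

**A polynomial-size instance.** For the mechanism of [3], the attack need not involve exponentially small payments. Take equal unit weights, $\mathcal N(1,1)$ stakes and Laplace noise of scale $\Theta(n)$. Apply Theorem 1 with $M=3$, $\lambda=1$, $\rho=1/n$ and $A_i=\{S+Z>0\}$. The noise density is $\Omega(1/n)$ on $[-n,0]$, so $\alpha_i=\Omega(1/n)$. By Hoeffding's inequality, $\Delta_i^0$, $\max_Q\Delta_i$ and $1-\min_QP$ are all $e^{-\Omega(n)}$. For large $n$ we may thus take $\chi_i=n^{-5}$. The contract has $K=n^6$ and face value $O(1/n)$, and it guarantees $1-O(1/n)$.

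> **Key finding.** Against contracts, adding noise to a correct tally does not raise its B-privacy above zero.

## 7 Noised Decisions

The attacks exploit the fact that, under majority rule, a ballot in a landslide decides nothing. We now allow the decision to be random. A tally algorithm is *neutral* if $P(\mathbf 1-x)=1-P(x)$ for all $x$.

Throughout this section, $U_i\sim\mathcal N(1,1)$. Let $\eta=P(q^0)$ be the probability that the proposal passes without bribes, although each voter opposes it with probability about 84%.

Our defense uses unit weights. For $\delta\in(0,1/20]$, set $\tau=n/(4\ln(2/\delta))$. Draw $Z$ from a Laplace distribution of scale $\tau$ with probability $1-\delta$, and of scale $n$ otherwise. The *noised decision* algorithm publishes $S+Z$ and passes the proposal if $S+Z>n/2$. It does not correct the winner.

**Theorem 6 (Bribery cost and decision error).** *Let $U_i\sim\mathcal N(1,1)$.*

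*(a) Every neutral tally algorithm with $\eta\le1/20$ satisfies*
$$B^{\rm mean}(0.9)\le 70\big(1+\sqrt{2\ln(100n)}\big)\,\eta n .$$

*(b) Let $\delta\le1/20$ and $n\ge60\ln(4/\delta)$. The noised decision algorithm is neutral and has $\eta\le\delta$. Under any contract, every Bayesian Nash equilibrium with $\Pr[Y=1]\ge0.9$ has expected payout at least*
$$\frac{\delta n}{300\ln(2/\delta)} .$$

The proof is in Appendix A.4. The attack in (a) works in every equilibrium, and the defense in (b) holds even if the adversary selects the equilibrium. So the best mean cost among neutral rules with $\eta\le\delta$ is $\delta n$ up to logarithmic factors, under either convention.

### 7.1 Summary guidance for DAOs

Within the model and the assumptions of the theorems, the results suggest the following.

- **State whether the adversary can message voters.** A bound for posted offers can overstate the required escrow by a factor of order $n$.
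- **Measure escrow as well as face value.** Bribes promised on disjoint events can share the same funds.
- **Treat winner correction as a security choice.** Correcting the winner lets the adversary drive the expected payout to zero. A rule that occasionally overturns a landslide can force a payout roughly proportional to that risk.

## 8 Conclusion

We studied B-privacy against an adversary that exchanges private messages with voters and must win in every equilibrium. For weighted majorities in which every voter can be pivotal and none holds half the weight, we characterized it up to one voter. It vanishes for the noised tally, and the expected payout vanishes for every correct tally. In the equal-weight setting of Section 7, the achievable tradeoff is between bribery cost and decision error.

Several questions remain open.

- **Bounded reasoning.** How does the cost grow if voters ignore small incentives or reason for only a few steps?
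- **Communication among voters.** Voters who compare signals might recognize an audit. Can a voting system use this as a defense?
- **Skewed weights.** Can the escrow bound $O(\sqrt{n/r})$ be made polylogarithmic for all weights?
- **More than two options.** Our audits rely on sincere voting being dominant, which fails for plurality with three options.

## References

[1] J. Austgen, A. Fábrega, S. Allen, K. Babel, M. Kelkar and A. Juels. DAO decentralization: Voting-bloc entropy, bribery, and Dark DAOs. arXiv:2311.03530, 2023.

[2] D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* 60, 1992.

[3] S. Breckenridge, D. Vilardell, A. Fábrega, A. Zhao, P. McCorry, R. Solari and A. Juels. B-Privacy: Defining and enforcing privacy in weighted voting. arXiv:2509.17871, 2025.

[4] V. Buterin. The P + epsilon attack. Ethereum Foundation blog, 2015.

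[5] C. Cavounidis and S. Ghosh. Working paper on unique implementation in teams by indirect mechanisms (cited from memory).

[6] E. Dal Bó. Bribing voters. *American Journal of Political Science* 51, 2007.

[7] J. Glazer and R. Rosenthal. A note on Abreu–Matsushima mechanisms. *Econometrica* 60, 1992.

[8] M. Halac, E. Lipnowski and D. Rappoport. Rank uncertainty in organizations. *American Economic Review* 111, 2021.

[9] A. Juels, D. Catalano and M. Jakobsson. Coercion-resistant electronic elections. *WPES*, 2005.

[10] R. Küsters, J. Liedtke, J. Müller, D. Rausch and A. Vogt. Ordinos: A verifiable tally-hiding e-voting system. *IEEE EuroS&P*, 2020.

[11] C. Louis-Sidois and L. Musolff. Buying voters with uncertain instrumental preferences. *Theoretical Economics* 19:1305–1349, 2024.

[12] C.-T. Ma. Unique implementation of incentive contracts with many agents. *Review of Economic Studies* 55, 1988.

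[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[14] K. Nissim, R. Smorodinsky and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.

[15] H. Park and C.-O. Song. Non-monitoring monitoring in teams. Working paper, 2025.

[16] D. Rahman. But who will monitor the monitor? *American Economic Review* 102, 2012.

[17] D. Rahman and I. Obara. Mediated partnerships. *Econometrica* 78, 2010.

[18] E. Winter. Incentives and discrimination. *American Economic Review* 94, 2004.

[19] R. Aumann. Integrals of set-valued functions. *Journal of Mathematical Analysis and Applications* 12, 1965.

## A Additional Theorems and Proofs

### A.1 Existence of equilibria and shielded voters

**Existence.** Each voter has finitely many plans. Her payoff depends on the others only through their distributions over plans, and it does so continuously. For every stake, some best response is undominated, because a plan that dominates a best response is also a best response.

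The mixtures of undominated best responses therefore form a nonempty, compact, convex set. This set is measurable in the stake and upper hemicontinuous in the others' distributions. Integrating over the stake preserves nonemptiness, compactness, convexity and upper hemicontinuity [19]. Kakutani's theorem, applied to distributions over plans, gives an equilibrium.

**Lemma 2.** *Under a correct tally algorithm, let $j$ be shielded with $U_j>\sup g_j$. Then every undominated plan of hers votes no on every signal that can occur under it.*

*Proof.* Fix the messages, the seed and the other ballots, and change her ballot from yes to no. If she is not pivotal, the output distribution and her expected payoff are unchanged. If she is pivotal, she gains at least $U_j-\sup g_j>0$. As in Lemma 1, some plans of the others produce the signal and make her pivotal. ∎

Below we write $H(M)=\sum_j(1-F_j(M))>0$. Finite means imply that $MH(M)\to0$ as $M\to\infty$.

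### A.2 Cost of buying a correct tally

*Proof of Theorem 2.* Apply Theorem 1 with $\lambda=1$ and $A_i=\{Y=1\}$. Then
$$Q=\prod_j[F_j(M),1],\qquad b_i=M\Big(1+\frac{3n\chi_i}{\rho\Delta_i^0}\Big).$$

(a) Since $w_{\max}<W/2$, voter $i$ is not pivotal when all others vote yes. So we may take $\chi_i=H(M)$, and $\min_QP\ge1-H(M)$. The mean cost is at most
$$\rho M+3MH(M)\sum_i\frac1{\Delta_i^0}+2nMH(M).$$
Take $\rho=M^{-2}$ and let $M\to\infty$. The cost tends to $0$ and the guarantee tends to $1$.

(b) Put $\varepsilon=1-p$, $\rho=\varepsilon/2$ and
$$M=1+\sqrt{\frac{4n+2\ln(6n/\varepsilon)}{r-1}} .$$
Under any $q\in Q$, each voter votes no with probability at most $h=e^{-(M-1)^2/2}$. Note that $h^{r-1}=e^{-2n}\varepsilon/(6n)$.

A profile of the others at which $i$ is pivotal contains at least $r-1$ no votes, so it has probability at most $h^{r-1}$ under $q$. Under $q^0$ it has probability at least $\Phi(-1)^n\ge e^{-2n}$. We may therefore take $\chi_i=\varepsilon\Delta_i^0/(6n)$. Then $b_i=2M$ and $2\sum_i\beta_i\le M$, so the escrow is at most $3M$.

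Every losing profile has at least $r$ no votes. Hence $1-\min_QP\le2^nh^r\le\varepsilon/2$, and the guarantee is at least $p$.

(c) Write $n=2\ell+1$, $q_*=\Phi(-1)$ and $h=\Phi(1-M)<q_*$. Voter $i$ is pivotal exactly when $\ell$ of the others vote no.

Pair each such profile with its complement. Under $q^0$, the product of their probabilities is at least $(q_*(1-q_*))^{2\ell}$. The AM–GM inequality gives
$$\Delta_i^0\ge\binom{2\ell}{\ell}\big(q_*(1-q_*)\big)^\ell\ge\frac{(4q_*(1-q_*))^\ell}{n}.$$
On $Q$, both $\Delta_i$ and $1-P$ are at most $\Pr[\mathrm{Bin}(2\ell,h)\ge\ell]$. By the Chernoff bound, this is at most $\chi_i:=(4h(1-h))^\ell$.

Let $\theta=h(1-h)/(q_*(1-q_*))<1$ and $\rho=\theta^{\ell/2}$. Then $b_i\le M(1+3n^2\theta^{\ell/2})$. Both $\rho$ and $\sum_i\beta_i$ are $e^{-\Omega(n)}$, so Theorem 1 gives all three claims. ∎

*Proof of Proposition 3.* For posted offers, let $u_i$ be voter $i$'s expected payment if yes wins. If $U_i>u_i$, voting yes is dominated. The normal density is below $0.4$, so she votes yes with probability at most $0.159+0.4u_i$.

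Success with probability $0.9$ requires at least $0.45n$ expected yes votes. Hence $\sum_iu_i\ge0.727n$, and the expected payout is at least $0.9\sum_iu_i\ge0.65n$.

For the second claim, all voters are shielded. By Lemma 2, every voter whose stake exceeds the escrow votes no. Suppose the escrow is at most $1-\varepsilon$ for a fixed $\varepsilon>0$. The fraction of voters with stake at most $1-\varepsilon$ converges in probability to $\Phi(-\varepsilon)<1/2$. So the success probability tends to $0$. ∎

### A.3 B-privacy of every correct tally

*Proof of Theorem 4.*

**Lower bound.** Given a contract, put $c_j=\sup g_j$ for $j\in N$. By Lemma 2, the yes weight in equilibrium is at most $v^++\sum_{j\in N}w_j\mathbf 1\{U_j\le c_j\}$. A contract that guarantees $p$ therefore has face value at least $R(v^+,p)$.

**Upper bound: parameters.** Fix $(c_j)_{j\in N}$ feasible for $R(v^-,p')$; if there is none, the bound is vacuous. Put $c_i=0$ for $i\in L$, and fix $\varepsilon\in(0,1/4)$. Define
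$$\kappa=\min_{j,\ x_j\in\{0,1\}}\Big[P\big(x_j,(F_l(c_l+\varepsilon/n))_{l\ne j}\big)-P\big(x_j,(F_l(c_l))_{l\ne j}\big)\Big].$$
Because $w_j<W/2$, fixing $x_j$ leaves the winner a nonconstant, monotone function of the other ballots. All their yes probabilities strictly increase within $(0,1)$, so $\kappa>0$. Set $\rho=\varepsilon\kappa/(4n)$.

For each $i\in L$, fix ballots $y^i$ of the others that witness her exposure. Choose a set of outputs $A_i$ with probability $\pi_i$ at $(0,y^i)$ and probability $\pi_i+\alpha_i>\pi_i$ at $(1,y^i)$. Let
$$\varphi_i=\Pr\big[\mathbf 1\{U_j<c_j\}=y^i_j\text{ for all }j\ne i\big]>0,\qquad \gamma_i=\frac{3n\beta}{\rho\varphi_i},\qquad b_i=\frac{\gamma_i}{\alpha_i}.$$
Here $\beta>0$ is chosen small enough that $\sum_{i\in L}(b_i+2\beta)\le\varepsilon$. Next choose $M>0$ with $H(M)\le\varepsilon$ and $MH(M)\le\beta$. Finally, choose an integer $K\ge nM/\beta$.

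> **Polling contract**
>
> Every voter sends a bit $s_j$. Each shielded voter sends a second bit $t_j$. Each exposed voter sends a pledge $z_i\in\{0,\dots,K\}$. Signals are *free* unless stated otherwise.
>
> - **Steer** (probability $\varepsilon$). Draw one of the submitted bits uniformly. If it is $1$, every voter except its sender receives *push* and is paid $\varepsilon/n$ if yes wins.
> - **Audit** (probability $\rho$). Draw a voter $i$ uniformly. Continue only if $i\in L$ and $s_{-i}=y^i$. If $z_i\ge1$, she receives *ask* and is paid $b_i$ if $o\in A_i$. If $z_i=0$, she is paid $\pi_ib_i+\gamma_i$.
> - **Live** (otherwise). Continue only if $v^-+\sum_{j\in N}w_jt_j>W/2$. Draw $k$ uniformly from $\{1,\dots,K\}$ and send *ask* to every $i\in L$ with $z_i\ge k$.
>
> In all modes, each $j\in N$ is also paid $c_jY$, and each $i\in L$ receives the bonus $\beta\big(z_i/K+|\{j\in L:z_j<z_i\}|/n\big)$.

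The face value is at most $\sum_jc_j+2\varepsilon$. Fix an equilibrium.

*Step 1: ballots on free and push.* By Lemma 1, voter $j$ votes yes on *free* exactly when $U_j<c_j$. She votes yes on *push* exactly when $U_j<c_j+\varepsilon/n$.

*Step 2: $s_j=\mathbf 1\{U_j<c_j\}$.* Change $s_j$ from $0$ to $1$, keeping the rest of her plan. This matters in only two cases.

- The steer mode draws this bit. This has probability at least $\varepsilon/(2n)$, and then $\Pr[Y=1]$ rises by at least $\kappa$.
- The audit mode draws another voter. This has probability at most $\rho$.

Overall, $\Pr[Y=1]$ rises by some $D\ge\varepsilon\kappa/(2n)-\rho>0$. In both cases she receives *free*, and her payment changes only through $c_jY$. Her payoff therefore changes by $(c_j-U_j)D$, which proves the claim.

Consequently, an exposed voter $i$ is audited with probability $\rho\varphi_i/n$, whatever she sends. When this happens, the other ballots are exactly $y^i$, and she is not pivotal.

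*Step 3: every voter with $z_i\ge1$ votes yes on ask.* If $U_i<0$, doing so weakly improves the outcome for her and strictly raises her expected payment. If $U_i>0$ and she votes no on *ask*, changing her pledge to $0$ alters no ballot. It gains $\rho\varphi_i\gamma_i/n=3\beta$ in audits and loses at most $2\beta$ in bonus, a contradiction.

*Step 4: $t_j=\mathbf 1\{U_j<c_j\}$.* Change $t_j$ from $0$ to $1$. Through the steer mode, this raises $\Pr[Y=1]$ by at least $\varepsilon\kappa/(2n)$. In live mode it can only turn other voters' signals from *free* into *ask*. By Step 3, that cannot lower $Y$. The audit mode is unaffected. As in Step 2, her payoff changes by a positive multiple of $c_j-U_j$. Thus $t_j$ equals her ballot in live mode.

*Step 5: every exposed voter with $U_i\le M$ pledges $K$.* Let $z$ be the least pledge made with positive probability by such a voter, say $i$, and suppose $z<K$. Put $a=\sum_{j\in L\setminus\{i\}}\Pr[z_j=z]$. Let her pledge $z+1$ and vote yes on *ask*.

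Her expected bonus rises by $\beta/K+\beta a/n\ge M(H(M)+a)/K$. Her audit payoff is unchanged, since she is not pivotal there and $\alpha_ib_i=\gamma_i$. The steer mode is otherwise unaffected.

In live mode, her ballot can change only if $U_i>0$, the contract continues, and $k=z+1$. If all other exposed voters pledged more than $z$, the yes weight without her is then at least $v^-+\sum_{j\in N}w_jt_j>W/2$, so she is not pivotal. By minimality of $z$, the probability that some other exposed voter pledged at most $z$ is at most $H(M)+a$. Her loss is thus at most $(1-\varepsilon)M(H(M)+a)/K$. The deviation is profitable, a contradiction.

*Step 6: success.* Live mode has probability at least $1-2\varepsilon$. By Step 4, the contract continues with probability at least $p'$. All exposed stakes are at most $M$ with probability at least $1-\varepsilon$. When these events all occur, yes wins. So the contract guarantees $(1-2\varepsilon)(p'-\varepsilon)$. Letting $\varepsilon\to0$ proves the upper bound.

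**When B-privacy vanishes.** If $v^->W/2$, then $R(v^-,1)=0$, so $B^{\rm face}(p)=0$ for all $p<1$.

Conversely, suppose $v^-\le W/2$. Let $\xi=\prod_{j\in N}(1-F_j(1))>0$, and take any contract of face value at most $\xi/2$. By Lemma 2, with probability at least $\xi$ all shielded voters vote no, whatever the exposed voters do. If $L$ is empty, the proposal therefore fails with probability at least $\xi$.

Otherwise, let $i$ be the heaviest exposed voter. By always voting no, she makes the proposal fail with probability at least $\xi$, and she gives up at most $\xi/2$ in payments. So whenever $U_i>1$, the equilibrium failure probability given her stake is at least $\xi-\xi/(2U_i)\ge\xi/2$. The overall failure probability is at least $(1-F_i(1))\xi/2$.

In both cases, $B^{\rm face}(p)\ge\xi/2$ for $p$ close enough to $1$. ∎

### A.4 Bribery cost and decision error

*Proof of Theorem 6.* Write $q_*=\Phi(-1)\in(0.158,0.1587)$, so that $q_j^0=q_*$ for all $j$.

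(a) The contract asks just enough voters to mirror the sincere profile. Apply Theorem 1 with
$$A_i=\{Y=1\},\qquad \rho=\frac1{100},\qquad \lambda=\frac{1-2q_*}{1-q_*},\qquad M=1+\sqrt{2\ln(100n)} .$$
Then $Q\subseteq[1-q_*-h,\ 1-q_*]^n$, where $h=1/(100n)$.

Neutrality gives $P(\mathbf 1-q^0)=1-\eta$ and $\Delta_i(\mathbf 1-q^0)=\Delta_i^0$. Under any $q\in Q$, each profile is at most $(1+h/q_*)^n\le2$ times as likely as under $\mathbf 1-q^0$. So we may take $\chi_i=2\Delta_i^0$. The guarantee is at least $0.99(1-\eta-nh)\ge0.9$.

Now $b_i=M(1+600n)$ and $\beta_i=2M\Delta_i^0$. Also
$$\Delta_i^0\le\pi_i+\alpha_i=P(1,q^0_{-i})\le\eta/q_* .$$
The mean cost is therefore at most $(7M+4M)\,n\eta/q_*\le70Mn\eta$.

(b) The noise is symmetric and continuous, so the algorithm is neutral. Under sincere voting, Hoeffding's inequality gives $\Pr[S>n/4]\le e^{-n/60}\le\delta/4$. Moreover,
$$\Pr[Z>n/4]\le\tfrac12e^{-n/(4\tau)}+\tfrac\delta2=\tfrac{3\delta}4 .$$
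Hence $\eta\le\delta$.

The density $f$ of $Z$ has two further properties.

- On $[-n/2,n/2]$, we have $f\ge\delta e^{-1/2}/(2n)\ge0.3\delta/n$. So every voter has pivotality at least $0.3\delta/n$ at every profile.
- Since $\tau\le n$, we have $f(z\pm1)\ge e^{-1/\tau}f(z)$ for all $z$. So changing one ballot reduces the expectation of any nonnegative function of the output by at most a fraction $1/\tau$.

Fix a contract and a Bayesian Nash equilibrium. A voter with stake $u>0$ could send her equilibrium message and then always vote no. Through the decision, she would gain at least $u\,(0.3\delta/n)\Pr[x_i=1\mid U_i=u]$. In payments, she would lose at most $\mathbb E[g_i\mid U_i=u]/\tau$. The deviation is not profitable, so averaging over $u>1/2$ gives
$$\mathbb E g_i\ge\frac{0.3\,\delta\tau}{2n}\Pr[x_i=1,\ U_i>1/2].$$

When $S\le n/2$, the proposal passes with probability at most $1/2$. Success with probability $0.9$ thus requires $\Pr[S>n/2]\ge0.8$, and so $\mathbb ES\ge0.4n$. Since $\Pr[U_i\le1/2]<0.31$, it follows that $\sum_i\Pr[x_i=1,\ U_i>1/2]\ge0.09n$. Therefore
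$$\mathbb E\sum_ig_i\ \ge\ 0.0135\,\delta\tau\ \ge\ \frac{\delta n}{300\ln(2/\delta)} .$$
∎
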